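# On the coercivity condition for infinitely many interacting particles at equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of nonlinear particle systems at equilibrium, the coercivity condition for learning the interaction function is known to hold for every finite number $N$ of particles. We ask whether it survives at $N=\infty$, where it is equivalent to identifiability. We prove that, among all potentials growing faster than $r\log r$, it survives only for the quadratic ones. Every other such system has an infinite-dimensional space of unidentifiable perturbations. A construction on the line shows that the threshold $r\log r$ is sharp. For a class of convex potentials, we also prove that the Fisher information of the whole $N$-particle system along these perturbations is bounded in $N$.

## 1 Introduction

The law of interaction between particles or agents is often inferred from their trajectories. A particle feels only the sum of the forces exerted by the others, so different laws may produce the same motion. Coercivity conditions [3, 11, 12] exclude this cancellation. Li, Lu, Maggioni, Tang and Zhang [10] isolated the condition that becomes necessary as the number of particles tends to infinity. They proved it for linear systems and for a class of stationary nonlinear systems of three particles, and Li and Lu [9] obtained it for any finite number. We show that these nonlinear systems, when their potential is superlinear, lose the condition in the limit.

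The model is the gradient system in $\mathbb R^{Nd}$
$$
d\mathbf X^t=-\nabla J_\phi(\mathbf X^t)\,dt+d\mathbf B^t,\qquad J_\phi(\mathbf x)=\frac1{2N}\sum_{i,j=1}^N\Phi(|x_i-x_j|),\qquad \Phi(r)=\int_0^r\phi, \tag{1.1}
$$
where $N\ge3$ and the interaction function $\phi$ is continuous on $[0,\infty)$. We write $\Phi(x)$ for $\Phi(|x|)$. The differences $\mathbf r_{ij}=X_i-X_j$ are given their stationary law, whose density is proportional to $e^{-2J_\phi}$. Let $\rho_N$ be the law of $|\mathbf r_{12}|$, put $K_h(u)=h(|u|)u/|u|$, and define
$$
I_N(h)=\mathbb E\langle K_h(\mathbf r_{12}),K_h(\mathbf r_{13})\rangle,\qquad c_{\mathcal H,N}=\inf_{0\ne h\in\mathcal H}\frac{I_N(h)}{\|h\|^2_{L^2(\rho_N)}} .
$$
The coercivity condition of [10] requires $c_{\mathcal H,N}>0$ for every finite-dimensional $\mathcal H\subset L^2(\rho_N)$. By [9], it holds for all $N$ when, for instance, $\Phi=ar^{2\beta}$ with $a>0$ and $\frac12<\beta\le1$.

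The Fisher information per unit time in the direction $h$ is
$$
F_N(h):=\mathbb E|\nabla J_h(\mathbf X)|^2=\frac{N-1}{N}\Big[(N-2)I_N(h)+\|h\|^2_{L^2(\rho_N)}\Big]. \tag{1.2}
$$
Thus $I_N$ decides whether more particles bring more information. We study its counterpart at $N=\infty$.

**Definition 1.1 (Equilibrium).** An *equilibrium* is a radial probability density $\mu$ on $\mathbb R^d$ such that $|\Phi|*\mu$ is finite everywhere and
$$
\mu=Z^{-1}e^{-2\Phi*\mu}. \tag{1.3}
$$

This is the equation for a stationary law of the McKean–Vlasov process $d\bar X=-K_\phi*\mu(\bar X)\,dt+dB$.

**Definition 1.2 (Coercivity condition at $N=\infty$).** Let $\bar X_1,\bar X_2,\dots$ be independent with an equilibrium density $\mu$. Put $\bar{\mathbf r}_{ij}=\bar X_i-\bar X_j$, and let $\rho$ be the law of $|\bar{\mathbf r}_{12}|$. The coercivity condition *holds at $\mu$* if
$$
I_\infty(h):=\mathbb E\langle K_h(\bar{\mathbf r}_{12}),K_h(\bar{\mathbf r}_{13})\rangle=\int|K_h*\mu|^2\,\mu\,dx>0\quad\text{for all }0\ne h\in L^2(\rho).
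$$

If $I_\infty(h)=0$, then $\phi$ and $\phi+h$ generate the same stationary McKean–Vlasov process.

**Theorem 1.3.**

**(a)** *Let $d\ge1$, suppose that*
$$
\Phi(r)/(r\log r)\to+\infty\quad\text{as }r\to\infty, \tag{1.4}
$$
*and let $\mu$ be an equilibrium. The coercivity condition holds at $\mu$ if and only if $\phi(r)=\theta r$ for some $\theta>0$. Otherwise $I_\infty$ vanishes on an infinite-dimensional space $\mathcal N\subset L^2(\rho)$ of analytic functions, defined in (2.2).*

**(b)** *Let $d=1$. For every $A>0$ there is a smooth $\phi$ with $\Phi(r)\sim Ar\log r$, and an equilibrium for it at which the coercivity condition holds. The condition also holds for $\Phi=ar$, $a>0$.*

**(c)** *Let $d\ge1$, and let $\phi$ be nonlinear, and positive and $C^1$ on $(0,\infty)$, with*
$$
a_0\le r\phi'(r)/\phi(r)\le a_1\quad\text{for some constants }0<a_0\le1\le a_1. \tag{1.5}
$$
*Then an equilibrium exists, and every $h\in\mathcal N$ satisfies*
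$$
I_N(h)=O(1/N),\qquad \sup_NF_N(h)<\infty .
$$
*If $\Phi=ar^{2\beta}$ with $\frac12<\beta<1$, then $c_{\mathcal H,N}$ has exact order $1/N$ on every nonzero finite-dimensional $\mathcal H\subset\mathcal N$.*

In particular, on the line, exactly the two endpoints of the range $\beta\in[\frac12,1]$ of [10, Theorem 1.3(c)] give a power potential that is coercive at $N=\infty$. Part (a) covers all the potentials of [10] with $\beta>\frac12$, and all those for which [9] proves coercivity. Corollary 4.4 turns part (c) into a statistical lower bound that does not improve with $N$.

Lang and Lu [8] characterized mean-field identifiability as strict positivity of the operator associated with $I_\infty$, for data of bounded support. Part (a) decides when this positivity holds at equilibrium. Yao, Chen and Yang [17] observed that stationary data cannot separate the interaction from an unknown external force; here there is no external force. The limit of $F_N/N$ in parametric models is studied in [5], whereas part (c) finds the size of $F_N$ in directions where that limit is zero.

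Zeros of the Fourier transform of the stationary density are a recognized difficulty for deconvolution estimators [1, 2]. Their link with completeness of location families, including the special role of the normal law among thin-tailed laws, is known in statistics; see [7, 15]. Part (a) combines this idea and the Marcinkiewicz–Ostrovskii theorem [14, 16] with equation (1.3), which turns out to force infinitely many zeros. Poisson-type laws show that Ostrovskii's theorem is sharp [6], and the work in part (b) is to realize such a law as an equilibrium. Part (c) refines the synchronous coupling of [4, 13] and uses the kernel comparison of [10, Section 4.2].

The results have two limitations. Sharpness is proved only for $d=1$, and we do not decide the case $\Phi=ar$ for $d\ge2$. Also, functions in $\mathcal N$ may grow exponentially, so coercivity on smaller hypothesis spaces is not excluded; see, however, Remark 2.4 and Corollary 4.4.

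Sections 2, 3 and 4 prove parts (a), (b) and (c), respectively. The appendix contains a Marcinkiewicz-type theorem. Table 1 lists the recurring notation.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $\mu$, $\hat\mu$, $G$ | equilibrium, its Fourier transform, and $G(z)=\int e^{zx_1}\mu(x)\,dx$ |
| $\mathbf r_{ij}$, $\bar{\mathbf r}_{ij}$ | differences of interacting and of independent particles |
| $I_N$, $I_\infty$, $F_N$ | coercivity forms and Fisher information |
| $c$, $C$ | positive constants that may change between occurrences |

## 2 The coercivity condition and complex zeros

In this section (1.4) holds and $\mu$ is an equilibrium. We attach a null function of $I_\infty$ to each zero of $G$, and then show that a nonlinear system has infinitely many zeros.

### 2.1 Null functions

**Lemma 2.1.** *The function $G$ is entire and even, and for every $\varepsilon>0$,*
$$
\log G(t)\le C_\varepsilon e^{\varepsilon|t|},\qquad t\in\mathbb R. \tag{2.1}
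$$

**Proof.** For $x\neq0$, the half-space $\{y:\langle x,y\rangle\le0\}$ has $\mu$-measure $\frac12$, and $|x-y|\ge|x|$ on it. Hence
$$
2\Phi*\mu(x)\ge\inf_{r\ge|x|}\Phi(r)+\inf\Phi .
$$
By (1.3) and (1.4), $\mu(x)\le C_Ae^{-A|x|\log|x|}$ for every $A>0$. So $G$ is entire, and it is even because $\mu$ is. For $t\ge0$,
$$
\log G(t)\le C_A'+\sup_{r>0}\,[(t+1)r-Ar\log r]=C_A'+Ae^{(t+1)/A-1}.
$$
Take $A=1/\varepsilon$. ∎

With $d\omega$ the uniform probability measure on $S^{d-1}$, define
$$
h_z(r)=z\int_{S^{d-1}}\omega_1e^{zr\omega_1}\,d\omega,\qquad \mathcal N=\operatorname{span}_{\mathbb R}\{\operatorname{Re}h_z,\ \operatorname{Im}h_z:\ G(z)=0\}. \tag{2.2}
$$
When $d=1$, $h_z(r)=z\sinh(zr)$.

**Lemma 2.2.** *For $h\in\mathcal N$, the field $K_h$ is real analytic, $K_h$ and $\nabla K_h$ grow at most exponentially, and $K_h*\mu=0$. If $G$ has infinitely many zeros, then $\mathcal N$ is an infinite-dimensional subspace of $L^2(\rho)$.*

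**Proof.** We have $K_{h_z}=\nabla H_z$ for the radial function $H_z(x)=\int e^{z\langle\omega,x\rangle}d\omega$. This gives analyticity and the growth bounds. Since $\mu$ has all exponential moments, $h_z\in L^2(\rho)$. Since $\mu$ is radial, $K_{h_z}*\mu=G(z)K_{h_z}$.

For $z\neq0$, the field $K_{h_z}$ is a nonzero eigenfunction of the Laplacian with eigenvalue $z^2$. Distinct values of $z^2$ therefore give linearly independent functions. They remain independent in $L^2(\rho)$ because $\rho$ has full support. ∎

### 2.2 Equilibria with finitely many zeros

**Proposition 2.3.** *If $G$ has finitely many zeros, then $\phi(r)=\theta r$ for some $\theta>0$.*

**Proof.** By Lemma 2.1 and Theorem A.1, $G(z)=P(z)e^{\gamma z^2}$ with $P$ an even polynomial and $\gamma$ real. As $\hat\mu(\xi)=G(i|\xi|)$ tends to zero at infinity, $\gamma>0$. Fourier inversion gives
$$
\mu(x)=P_1(x)e^{-|x|^2/4\gamma}\quad\text{a.e.},
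$$
where $P_1\ge0$ is a nonzero polynomial in $|x|^2$. In particular, $P_1\ge c$ outside a ball.

Since $|\Phi|*\mu$ is finite everywhere, $|\Phi(y)|e^{-|y|^2/4\gamma}$ has all exponential moments. Hence $\Phi*\mu$ extends to an entire function on $\mathbb C^d$, and (1.3) extends to
$$
P_1(x)=Z^{-1}\exp\Big(\frac{x_1^2+\dots+x_d^2}{4\gamma}-2\Phi*\mu(x)\Big),\qquad x\in\mathbb C^d .
$$
So $P_1$ has no complex zeros and is constant.

Thus $\mu$ is Gaussian and $\Phi*\mu=|x|^2/8\gamma+\text{const}$. It follows that $(\Phi-|\cdot|^2/8\gamma-c')*\mu=0$ for some $c'\in\mathbb R$. Uniqueness of the two-sided Laplace transform gives $\Phi=r^2/8\gamma+c'$. ∎

**Proof of Theorem 1.3(a).** If $\phi(r)=\theta r$, then (1.3) makes $\mu$ the centered Gaussian with covariance $I_d/2\theta$. The coercivity condition is then [10, Lemma 3.2], which gives $I_\infty(h)>0$ for every nonzero $h$ and every isotropic Gaussian $\mu$. Otherwise $G$ has infinitely many zeros by Proposition 2.3, and Lemma 2.2 applies. ∎

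**Remark 2.4.** If $\Phi$ is an even polynomial of degree at least four, then $\mathcal N$ contains a nonzero bounded function (compare [1, Remark 2]). Indeed, $\log\mu$ is a polynomial of the same degree. If $\hat\mu$ had no real zero, it would be positive, and $t\mapsto\mu(te_1)/\mu(0)$ would be a characteristic function. By [14], the exponential of a polynomial of degree greater than two never is one. So $G(i\xi)=0$ for some real $\xi$. For example, the potentials $r^2+r^4+\varepsilon H_{i\xi}$ are uniformly convex for small $\varepsilon$ and share one stationary McKean–Vlasov process.

## 3 The case of logarithmic forces

Here $d=1$. We first show that infinitely divisible equilibria with exponentially decaying Fourier transform are coercive. We then construct such a density with tails $e^{-(1+o(1))|x|\log|x|}$ and solve (1.3) for the potential. The last step requires the density to have no zeros in its entire strip of analyticity.

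### 3.1 Infinitely divisible equilibria

For an even $n\ge0$ with $\int(1\wedge u^2)\,n(u)\,du<\infty$, let $\mu[n]$ be the law with Fourier transform $\exp\int(\cos\xi u-1)\,n(u)\,du$. The next lemma is a completeness statement of the kind studied in [7].

**Lemma 3.1.** *Let $\mu=\mu[n]$ have an exponentially decaying Fourier transform. If $K\in L^1(\mu*\mu)$ and $K*\mu=0$ a.e., then $K=0$ a.e.*

**Proof.** Fix $\varepsilon>0$, and put $n^\varepsilon=n\mathbf 1_{|u|>\varepsilon}$ and $m=\int n^\varepsilon$. Then $\mu=\alpha*\tau$, where $\alpha=\mu[n-n^\varepsilon]$ and $\tau=\mu[n^\varepsilon]$. Since $0<\hat\alpha\le e^{2m}\hat\mu$, both $\alpha$ and $\mu$ have real analytic densities. They are therefore equivalent to Lebesgue measure.

The compound Poisson law $\tau$ has the convolution inverse
$$
\tau^{-1}=e^m\sum_{k\ge0}\frac{(-n^\varepsilon)^{*k}}{k!},\qquad |\tau^{-1}|\le e^{2m}\tau .
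$$
Because $\alpha*\tau=\mu$, for $\alpha$-a.e. $x$ we have $|K|*\mu*\tau(x)<\infty$, and $K*\mu(x-u)=0$ for $\tau$-a.e. $u$. Fubini's theorem gives $K*\alpha=(K*\mu)*\tau^{-1}=0$ almost everywhere.

Let $X,Y$ be independent with law $\mu$, where $Y$ is the value at time one of a Lévy process. Let $Y^\varepsilon$ be the sum of its jumps of modulus greater than $\varepsilon$, and let $\mathcal F_\varepsilon$ be generated by $X$ and those jumps. Then
$$
\mathbb E[K(X+Y)\mid\mathcal F_\varepsilon]=K*\alpha(X+Y^\varepsilon)=0 .
$$
As $\varepsilon\downarrow0$, $Y^\varepsilon\to Y$ in probability. Martingale convergence gives $K(X+Y)=0$ a.s. ∎

The basic example is the logistic density
$$
\mu_0(x)=\frac1{2+2\cosh x},\qquad \hat\mu_0(\xi)=\frac{\pi\xi}{\sinh\pi\xi}=\prod_{k\ge1}\frac1{1+\xi^2/k^2}.
$$
The product shows that $\mu_0=\mu[n_0]$ with $n_0(u)=1/\big(|u|(e^{|u|}-1)\big)$.

### 3.2 A density without zeros in a strip

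Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ near $0$ and supported in $[-\frac16,\frac16]$. Fix a smooth even probability density $b$ that is positive exactly on $(-1,1)$. For $\Lambda\ge1$, put
$$
n=\chi n_0+\Lambda b,\qquad \mu=\mu[n],\qquad L(w)=\log\int e^{wx}\mu(dx)=\int(\cosh wu-1)\,n(u)\,du .
$$
For $x\ge0$, let $\lambda(x)\ge0$ solve $L'(\lambda)=x$. Since $n$ has support $[-1,1]$, we have $\log L'(\lambda)\sim\lambda$, so $\lambda(x)\sim\log x$ as $x\to\infty$. Let $S=\{x+iy:|y|\le\pi\}$.

**Lemma 3.2.** *For large $\Lambda$, we have $\mu=c_0\mu_0+R$, where $c_0>0$ and $R$ is smooth on $S$ and holomorphic in its interior. This extension of $\mu$ has no zeros in $S\setminus\{\pm i\pi\}$. The branch of $V=-\log\mu$ that is real on $\mathbb R$ satisfies*
$$
\operatorname{Im}V(x+iy)=\lambda(x)y+O(1),\qquad x\ge0. \tag{3.1}
$$

**Proof.** The constants $c,C$ in this proof do not depend on $\Lambda$, $\lambda$ or $z=x+iy$. By symmetry it suffices to treat $x,y\ge0$.

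*Step 1: decomposition.* Let $\mu_1=\mu[\chi n_0]$, let $L_1$ be the logarithm of its moment generating function, and put $B(w)=\int e^{wu}b(u)\,du$. Then $L=L_1+\Lambda(B-1)$.

Since $(1-\chi)n_0$ and $b$ are Schwartz functions, so are $\hat\mu_1/\hat\mu_0-c_1$ and $\hat\mu/\hat\mu_0-c_0$, where $c_1=\exp\int(1-\chi)n_0$ and $c_0=c_1e^{-\Lambda}$. By Fourier inversion, $\mu_1-c_1\mu_0$ and $R=\mu-c_0\mu_0$ are holomorphic inside $S$, and smooth with bounded derivatives on $S$. Also, for $\lambda\ge0$,
$$
\big|e^{L_1(\lambda+i\xi)-L_1(\lambda)}\big|=e^{-\int\cosh(\lambda u)(1-\cos\xi u)\chi n_0\,du}\le\hat\mu_1(\xi)\le C(1+|\xi|)e^{-\pi|\xi|}. \tag{3.2}
$$

Write $\mu=e^{-\Lambda}\mu_1+\mu_2$. Fourier inversion and analytic continuation give
$$
e^{\lambda z-L(\lambda)}\mu_2(z)=\frac1{2\pi}\int f_\lambda(\xi)e^{-i\xi z}d\xi, \tag{3.3}
$$
where
$$
f_\lambda(\xi)=e^{L_1(\lambda+i\xi)-L_1(\lambda)}\,e^{-\Lambda B(\lambda)}\big(e^{\Lambda B(\lambda+i\xi)}-1\big).
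$$

Put $t=\Lambda e^{\lambda/2}$. Restricting integrals to $|u|\ge\frac12$ gives $\Lambda B(\lambda)\ge ct$ and, for $|\xi|\ge1$,
$$
\Lambda[B(\lambda)-\operatorname{Re}B(\lambda+i\xi)]\ge\Lambda\cosh(\lambda/2)\int_{|u|\ge1/2}(1-\cos\xi u)\,b(u)\,du\ge ct .
$$
Integration by parts gives $\Lambda|B(\lambda+i\xi)|\le Ct^2|\xi|^{-5}$. Using $|e^w-1|\le|w|e^{(\operatorname{Re}w)_+}$ and (3.2), we obtain
$$
|f_\lambda(\xi)|\le Ce^{-ct}|\xi|^{-4}e^{-\pi|\xi|},\qquad|\xi|\ge1. \tag{3.4}
$$
In particular, (3.3) holds on the closed strip. Moreover, for all $\xi$,
$$
f_\lambda(\xi)=e^{L(\lambda+i\xi)-L(\lambda)}+O(e^{-ct}).
$$

*Step 2: a local limit theorem.* Choose $\lambda=\lambda(x)$ and let $s^2=L''(\lambda)$, so that $ct\le s^2\le Ct^2$. As $n$ is supported in $[-1,1]$, for $|\xi|\le1$ we have
$$
\operatorname{Re}L(\lambda+i\xi)-L(\lambda)\le-\tfrac13s^2\xi^2,\qquad \big|L(\lambda+i\xi)-L(\lambda)-i\xi x+\tfrac12s^2\xi^2\big|\le s^2|\xi|^3 .
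$$
Rescale $\xi$ by $1/s$ in the part $|\xi|\le1$ of (3.3), and use (3.4) for the rest. Dominated convergence gives
$$
s\,e^{\lambda z-L(\lambda)}\mu_2(z)\to(2\pi)^{-1/2}\quad\text{as }\Lambda\to\infty,\text{ uniformly in }x\ge0,\ |y|\le\pi. \tag{3.5}
$$
In particular, $\mu\ge\mu_2>0$ on $\mathbb R$ for large $\Lambda$.

*Step 3: the region $x\ge1$.* Let $\eta=\exp(\frac13L_1(3\lambda)-\lambda x)$. Fourier inversion and (3.2), with $3\lambda$ in place of $\lambda$, give
$$
|\mu_1(z)|\le C\eta^3(\pi-|y|)^{-2}.
$$
Both $\mu_1$ and $\mu_1'$ are bounded on $S\cap\{x\ge1\}$. If $\eta<1$, move $z$ vertically by at most $\eta$ to a point at distance at least $\eta$ from $\partial S$. This shows $|\mu_1(z)|\le C\eta$, and the same bound is immediate if $\eta\ge1$.

The support of $\chi$ gives $L_1(3\lambda)\le Ce^{\lambda/2}$. Hence, for large $\Lambda$,
$$
\big|e^{\lambda z-L(\lambda)}e^{-\Lambda}\mu_1(z)\big|\le C\exp\big(Ce^{\lambda/2}-\Lambda B(\lambda)\big)\le Ce^{-ct}.
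$$
So (3.5) holds for $\mu$ itself when $x\ge1$. Thus $\operatorname{Re}[e^{i\lambda y}\mu(z)]>0$ there, which proves nonvanishing and (3.1) in this region.

*Step 4: the region $x\le1$.* We have $\mu(iy)>0$ for $|y|<\pi$, because $\hat\mu>0$. Let $0<x\le1$ and $0<y\le\pi$. Then $\operatorname{Im}\mu_0(z)\le0$, since $\operatorname{Im}\cosh z\ge0$. Also
$$
-\operatorname{Im}R(z)=\frac1{2\pi}\int\hat R(\xi)\sin(\xi x)\sinh(\xi y)\,d\xi .
$$
For $|\xi|\le1$, the product $\sin(\xi x)\sinh(\xi y)$ lies between $cxy\xi^2$ and $Cxy\xi^2$, and $\hat R(\xi)\ge e^{-C\Lambda\xi^2}-Ce^{-\Lambda}$. For $|\xi|\ge1$, the product has modulus at most $xy\xi^2e^{\pi|\xi|}$, while (3.4) gives
$$
|\hat R|=|f_0+e^{-\Lambda}(\hat\mu_1-c_1\hat\mu_0)|\le Ce^{-c\Lambda}\xi^{-4}e^{-\pi|\xi|}.
$$
Therefore
$$
-\operatorname{Im}\mu(z)\ge xy\,(c\Lambda^{-3/2}-Ce^{-c\Lambda})>0
$$
for large $\Lambda$. So $\mu(z)\ne0$ and $0<\operatorname{Im}V(z)<\pi$. ∎

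### 3.3 Recovering the interaction function

**Proof of Theorem 1.3(b).** Fix $\Lambda$ as in Lemma 3.2, and put
$$
\psi(x)=\frac1\pi\operatorname{Im}V(x+i\pi),\qquad x\ne0 .
$$
This function is odd, and $\psi(x)\sim\log x$ at $+\infty$ by (3.1). Its restriction to $(0,\infty)$ is smooth up to $0$, because $x^2\mu(x+i\pi)$ extends to a smooth nowhere vanishing function on $\mathbb R$.

In the strip $0<y<\pi$, the harmonic function $\operatorname{Im}V$ is $O(\log(2+|x|))$. It takes the boundary values $0$ and $\pi\psi$ continuously, except at $i\pi$. It is therefore the Poisson integral
$$
\operatorname{Im}V(x+iy)=\frac12\int\frac{\sin y}{\cosh(x-u)+\cos y}\,\psi(u)\,du .
$$
Differentiating in $y$ at $y=0$ gives $V'=\psi*\mu_0$ on $\mathbb R$.

Since $n-n_0$ is a Schwartz function, $\hat\mu_0/\hat\mu$ is the Fourier transform of a signed measure $\sigma=c_0^{-1}\delta_0+g$ of total mass one, with $g$ even and Schwartz. Let $\phi$ be the restriction of the odd function $\frac12\sigma*\psi$ to $(0,\infty)$. It is smooth up to $0$, and $\phi(r)\sim\frac12\log r$ by dominated convergence. Moreover,
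$$
(2\Phi*\mu)'=\psi*\sigma*\mu=\psi*\mu_0=-(\log\mu)' .
$$
So $\mu$ is an equilibrium. Lemma 3.1, applied to $K=K_h$, gives the coercivity condition. Replacing $\Phi(r)$ by $\Phi(2Ar)$ only dilates the equilibrium, and proves the first assertion.

For $\Phi=ar$, a dilation reduces to $a=\frac12$. If $\mu$ is an equilibrium, then $v=(|\cdot|*\mu)'$ is odd, tends to $1$ at $+\infty$, and satisfies $v'=2\mu$ and $v''=-vv'$. Hence $2v'=1-v^2$, so $v=\tanh(x/2)$ and $\mu=\mu_0$. Lemma 3.1 applies again. ∎

## 4 Nonlinear systems with finitely many particles

We now assume (1.5). Then $\phi(r)/\phi(1)$ lies between $r^{a_0}$ and $r^{a_1}$, so (1.4) holds. Also $\Phi$ is convex on $\mathbb R^d$, and $\Phi(2r)\le C\Phi(r)$. The drifts below are negative gradients of convex $C^1$ functions, so the equations have unique global strong solutions and preserve their Gibbs measures.

Let $\mathcal E$ be the space of continuous functions on $[0,\infty)$ of at most exponential growth. Constants do not depend on $N$. The next theorem implies Theorem 1.3(c).

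**Theorem 4.1.** *Under (1.5) there is an equilibrium $\mu$, and the following hold.*

1. *$I_N(h)\to I_\infty(h)$ and $F_N(h)/N\to I_\infty(h)$ for every $h\in\mathcal E$.*
2. *$F_N(h)\le C_h$ and $|I_N(h)|\le C_h/N$ for every $h\in\mathcal N$.*
3. *Let $\Phi=ar^{2\beta}$ with $\frac12<\beta<1$. If $\mathcal H\subset\mathcal E$ is finite-dimensional and $\mathcal H\cap\mathcal N\ne\{0\}$, then $c/N\le c_{\mathcal H,N}\le C/N$ for large $N$.*

For fixed $N$, the differences $\mathbf r_{ij}$ have all exponential moments, so it suffices to consider large $N$. Since null functions may grow exponentially, we need a coupling with error $N^{-1/2}$ in a norm stronger than $L^2$, without uniform convexity.

### 4.1 The stationary distributions

**Lemma 4.2.** *There is a bounded equilibrium $\mu$. Moreover, $\mathbb E\,e^{\Phi(\mathbf r_{12}/2)}\le C$ for large $N$.*

**Proof.** Minimize
$$
\mathcal F(\nu)=\int\nu\log\nu+\iint\Phi(x-y)\,\nu(x)\nu(y)\,dx\,dy
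$$
over radial probability densities for which the second term is finite. That term is at least $\int\Phi\,\nu$ by Jensen's inequality, and the first is at least $-\frac12\int\Phi\,\nu-C$. A minimizing sequence thus has bounded moments of order $1+a_0$. Tightness and lower semicontinuity give a minimizer $\mu$.

Put $\nu=Z^{-1}e^{-2\Phi*\mu}\le Z^{-1}e^{-2\Phi}$. By convexity of the entropy,
$$
0\le\mathcal F((1-t)\mu+t\nu)-\mathcal F(\mu)\le-t\int\mu\log(\mu/\nu)+O(t^2).
$$
Hence $\mu=\nu$.

For the moment bound, convexity gives $J_\phi(\mathbf x)\ge2J_\phi(\mathbf x/2)$. Integrating over centered configurations yields $\mathbb E\,e^{J_\phi}\le2^{d(N-1)}$. By Jensen's inequality, $\mathbb E\,e^{CJ_\phi/N}\le2^{Cd}$ whenever $N\ge C$.

Let $m$ be the centroid of $X_2,\dots,X_N$, and let $J'\le J_\phi$ collect the terms not involving $X_1$. Given the relative positions of $X_2,\dots,X_N$, the vector $X_1-m$ has density proportional to $e^{-U}$, where
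$$
U(x)=\frac2N\sum_{j\ge2}\Phi(x+m-X_j).
$$
Convexity gives $U\ge\frac43\Phi$. Convexity and the doubling bound give $U\le C(1+J'/N)$ on the unit ball. Hence
$$
\mathbb E\,e^{\Phi(X_1-m)}\le C\,\mathbb E\,e^{CJ'/N}\le C .
$$

Finally, put $Y_i=X_i-\frac1N\sum_jX_j$. Then $|Y_1|\le|X_1-m|$ and $\Phi(\mathbf r_{12}/2)\le\frac12\Phi(Y_1)+\frac12\Phi(Y_2)$. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.2 Coupling with independent particles

**Proposition 4.3.** *There is $\ell>2$ such that, for large $N$, the stationary system can be coupled exchangeably with independent $\bar X_1,\dots,\bar X_N\sim\mu$ so that*
$$
\|\mathbf r_{12}-\bar{\mathbf r}_{12}\|_{L^\ell}\le CN^{-1/2}.
$$

**Proof.** Let the $\bar X_i$ be independent stationary solutions of $d\bar X_i=-\nabla\Phi*\mu(\bar X_i)\,dt+dB_i$. They are driven by the Brownian motions of (1.1) and started independently of $\mathbf X^0$. Define
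$$
\delta_{ij}=\mathbf r_{ij}-\bar{\mathbf r}_{ij},\qquad \delta_i=\frac1N\sum_j\delta_{ij},\qquad f_{ij}=\nabla\Phi(\mathbf r_{ij})-\nabla\Phi(\bar{\mathbf r}_{ij}),
$$
$$
e_i=\frac1N\sum_j\nabla\Phi(\bar{\mathbf r}_{ij})-\nabla\Phi*\mu(\bar X_i).
$$
Then $\delta_{ij}=\delta_i-\delta_j$ and $\dot\delta_i=-\frac1N\sum_j(f_{ij}+e_i-e_j)$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $\bar X_i$, gives $\|e_i\|_{L^q}\le C_qN^{-1/2}$ for all $q<\infty$.

*Step 1: a pointwise inequality.* Put $k=2+a_0/(2a_1)$ and $\ell=1+k/2\in(2,k)$. Let $\Psi(x)=|x|^{k-2}x$ and $\Psi_{12}=\Psi(\delta_1)-\Psi(\delta_2)$. We claim that
$$
\langle f_{12},\Psi_{12}\rangle\ge c\,w_{12}|\delta_{12}|^k,\qquad w_{ij}:=\frac{\phi(|\bar{\mathbf r}_{ij}|/2)}{|\mathbf r_{ij}|+|\bar{\mathbf r}_{ij}|}. \tag{4.1}
$$
Suppose $\delta_{12}\neq0$, and put
$$
\omega=\int_0^1\frac{\phi(|\bar{\mathbf r}_{12}+s\delta_{12}|)}{|\bar{\mathbf r}_{12}+s\delta_{12}|}\,ds<\infty,\qquad m=\int_0^1|\delta_2+s\delta_{12}|^{k-2}\,ds .
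$$
Integrating derivatives along these segments gives $f_{12}=A\delta_{12}$ and $\Psi_{12}=(m+A')\delta_{12}$. Here $A$ and $A'$ are symmetric matrices with $a_0\omega\le A\le a_1\omega$ and $0\le A'\le(k-2)m$. Hence
$$
\langle f_{12},\Psi_{12}\rangle\ge\big(a_0-(k-2)a_1\big)\,\omega m|\delta_{12}|^2=\tfrac12a_0\,\omega m|\delta_{12}|^2 .
$$
At least half of the second segment lies at distance at least $|\delta_{12}|/4$ from the origin, so $m\ge c|\delta_{12}|^{k-2}$. On a quarter of the first segment, the norm lies in $[R/2,R]$, where $R=\max(|\mathbf r_{12}|,|\bar{\mathbf r}_{12}|)$. So $\omega\ge w_{12}/4$, which proves (4.1).

*Step 2: averaging in time.* By antisymmetry and exchangeability,
$$
\frac1k\frac d{dt}\mathbb E|\delta_1|^k=-\frac{N-1}{2N}\,\mathbb E\langle f_{12}+e_1-e_2,\Psi_{12}\rangle .
$$
From now on, evaluate all processes at an independent time that is uniform on $[0,\tau]$. This preserves both stationary marginals and defines the coupling. If $\tau$ is large enough, depending on $N$, the identity gives
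$$
\mathbb E\langle f_{12}+e_1-e_2,\Psi_{12}\rangle\le N^{-k/2}.
$$
Let $\Delta=\|\delta_{12}\|_{L^\ell}<\infty$. Since $\|\delta_1\|_{L^\ell}\le\Delta$ and $k-1<\ell$, Hölder's inequality and (4.1) yield
$$
\mathbb E[w_{12}|\delta_{12}|^k]\le CN^{-1/2}\Delta^{k-1}+CN^{-k/2}. \tag{4.2}
$$

*Step 3: removing the weight.* Put $q=\ell/(k-\ell)$, fix an integer $n>2a_1q$, and let $N\ge n+2$. Define
$$
W=\max_{3\le j\le n+2}\min(w_{1j},w_{2j}),\qquad \eta=\max_{3\le j\le n+2}\min(|\bar{\mathbf r}_{1j}|,|\bar{\mathbf r}_{2j}|).
$$
Since $\delta_{12}=\delta_{1j}-\delta_{2j}$, exchangeability gives $\mathbb E[W|\delta_{12}|^k]\le C\,\mathbb E[w_{12}|\delta_{12}|^k]$. Also
$$
W^{-1}\le C(1+\eta^{-a_1})\sum_{i=1}^2\sum_{j=3}^{n+2}\big(|\mathbf r_{ij}|+|\bar{\mathbf r}_{ij}|\big).
$$
As $\mu$ is bounded, $\mathbb P(\eta\le t)\le(Ct^d)^n$. Together with Lemma 4.2 and the Cauchy–Schwarz inequality, this gives $\mathbb E\,W^{-q}\le C$. By Hölder's inequality and (4.2),
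$$
\Delta^k\le\mathbb E[W|\delta_{12}|^k]\,(\mathbb E\,W^{-q})^{1/q}\le CN^{-1/2}\Delta^{k-1}+CN^{-k/2}.
$$
Hence $\Delta\le CN^{-1/2}$. ∎

### 4.3 The coercivity constant and the Fisher information

**Proof of Theorem 4.1.** (1) By Proposition 4.3, $(\mathbf r_{12},\mathbf r_{13})$ converges in law to $(\bar{\mathbf r}_{12},\bar{\mathbf r}_{13})$. Lemma 4.2 supplies uniform integrability. So $I_N(h)\to I_\infty(h)$ and $\|h\|_{L^2(\rho_N)}\to\|h\|_{L^2(\rho)}$ for $h\in\mathcal E$. Now use (1.2).

(2) For $h\in\mathcal N$, Lemma 2.2 gives $|K_h(u)-K_h(v)|\le C|u-v|e^{C(|u|+|v|)}$. Since $\ell>2$, Hölder's inequality, Proposition 4.3 and Lemma 4.2 yield
$$
\|K_h(\mathbf r_{1j})-K_h(\bar{\mathbf r}_{1j})\|_{L^2}\le CN^{-1/2}.
$$
Given $\bar X_1$, the vectors $K_h(\bar{\mathbf r}_{1j})$, $j\ge2$, are independent. They are centered because $K_h*\mu=0$. Hence $\|\frac1N\sum_{j\ge2}K_h(\bar{\mathbf r}_{1j})\|_{L^2}\le CN^{-1/2}$, and
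$$
F_N(h)=N\,\Big\|\frac1N\sum_{j\ge2}K_h(\mathbf r_{1j})\Big\|_{L^2}^2\le C .
$$
The bound on $I_N(h)$ follows from (1.2).

(3) The upper bound follows from (2). For the lower bound, consider
$$
D(u,v)=\Phi(u)+\Phi(v)-\Phi(u-v)=c\int_{\mathbb R^d}\frac{(e^{i\langle\xi,u\rangle}-1)(e^{-i\langle\xi,v\rangle}-1)}{|\xi|^{d+2\beta}}\,d\xi .
$$
This kernel is positive definite, and consequently $|D(u,v)|\le\Phi(u)+\Phi(v)$.

Given $\mathbf r_{14},\dots,\mathbf r_{1N}$, the pair $(\mathbf r_{12},\mathbf r_{13})$ has density proportional to $g(u)g(v)e^{2D(u,v)/N}$, with $0<g\le e^{-4\Phi/N}$. The kernel $e^{2D/N}-2D/N$ is positive definite by its Taylor series and the Schur product theorem. Test it against the components of $gK_h$; the integrals converge absolutely by the bounds on $g$ and $D$. This gives
$$
\frac N2I_N(h)\ge\mathbb E\Big[\langle K_h(\mathbf r_{12}),K_h(\mathbf r_{13})\rangle\,\big(De^{-2D/N}\big)(\mathbf r_{12},\mathbf r_{13})\Big].
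$$
By Lemma 4.2 and convergence in law, the right side tends to
$$
c\iint\Big|\int K_h(u)\,(e^{i\langle\xi,u\rangle}-1)\,\mu(x-u)\,du\Big|^2\,\frac{d\xi}{|\xi|^{d+2\beta}}\,\mu(x)\,dx .
$$
If this limit is zero, then for some $x$ the integrable field $K_h\,\mu(x-\cdot)$ has constant Fourier transform, which forces $h=0$. So the limit is a positive definite quadratic form on $\mathcal H$. Convergence of quadratic forms on a finite-dimensional space is uniform on its unit sphere, and therefore $c_{\mathcal H,N}\ge c/N$. ∎

The bound on $F_N$ limits every estimator, even on a bounded range of distances.

**Corollary 4.4.** *Let $\phi$ be nonlinear and satisfy (1.5), and fix $0\ne h\in\mathcal N$. There is $c>0$ such that, for all $N\ge3$, $M\ge1$ and $T>0$, there is an interaction function $\tilde\phi$ with the following properties.*

1. *The difference $\tilde\phi-\phi$ is smooth, has compact support, and equals $c(MT)^{-1/2}h$ on $[0,1]$.*
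2. *The laws of $M$ independent trajectories of all $N$ particles on $[0,T]$, under $\phi$ and under $\tilde\phi$, are at total variation distance at most $\frac12$. Both systems start from the stationary law for $\phi$.*

**Proof.** Let $h_N$ be a smooth cutoff of $h$ that agrees with $h$ on $[0,1]$ and satisfies $N\|h-h_N\|^2_{L^2(\rho_N)}\le1$. Since $F_N(g)\le N\|g\|^2_{L^2(\rho_N)}$ for every $g$, Theorem 4.1 gives $F_N(h_N)\le C$.

For $\tilde\phi=\phi+c(MT)^{-1/2}h_N$, the two drifts differ by a bounded field. By Girsanov's theorem, the relative entropy of the law under $\phi$ with respect to the law under $\tilde\phi$ is $\frac12c^2F_N(h_N)$. Take $c=C^{-1/2}$ and apply Pinsker's inequality. ∎

As $h$ is analytic, it does not vanish identically on $[0,1]$. So, under one of these two laws, any estimator has $L^2(0,1)$ error at least $c'(MT)^{-1/2}$ with probability at least $\frac14$, however large $N$ is. For a linear system, Theorems 1.3(a) and 4.1(1) show instead that the information in every nonzero direction of $\mathcal E$ grows linearly in $N$.

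## A Appendix: a Marcinkiewicz-type theorem

The following is a version of Ostrovskii's theorem [16] that allows finitely many zeros. We claim no novelty for it, and the proof adapts the reflection argument of [6, Lemma 1]. We use the Phragmén–Lindelöf principle in this form: the maximum principle holds in a strip for continuous subharmonic functions that are $O(e^{\varepsilon|z|})$ for every $\varepsilon>0$.

**Theorem A.1.** *Let $G$ be the entire moment generating function of a symmetric law on $\mathbb R$. If $G$ satisfies (2.1) and has finitely many zeros, then $G(z)=P(z)e^{\gamma z^2}$, with $P$ an even polynomial and $\gamma\in\mathbb R$.*

**Proof.** Let $P(z)=\prod_j(1-z/z_j)$, the product being over the zeros of $G$ with multiplicity. It is even and positive on $\mathbb R$. So $G=Pe^g$, where $g$ is entire, even, real on $\mathbb R$, and $g(0)=0$. We have $|G(z)|\le G(\operatorname{Re}z)$. By (2.1) and the Borel–Carathéodory inequality, $g$ and $g'$ are $O(e^{\varepsilon|z|})$ for every $\varepsilon>0$.

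Let $U=\operatorname{Re}g$, and fix $b_0>0$ larger than every $|\operatorname{Im}z_j|$. For $b\ge b_0$ and real $x$, we have $|P(x+2ib)|\ge P(x)$, and hence $U(x+2ib)\le U(x)$. Consider the harmonic function
$$
U(x+iy)-U\big(x+i(2b-y)\big).
$$
It is nonnegative on $y=0$ and vanishes on $y=b$, so it is nonnegative between these lines. Differentiating in $y$ at $y=b$ gives
$$
\operatorname{Im}g'(x+ib)=-U_y(x+ib)\ge0 .
$$

Thus $g'$ has nonnegative imaginary part on the half-plane $y\ge b_0$. The Herglotz representation gives $|g'(z)|\le C(1+|z|^2)$ for $y\ge b_0+1$, and by symmetry for $y\le-b_0-1$. The Phragmén–Lindelöf principle, applied to $|g'(z)/(z+i(b_0+2))^2|$, extends the bound to the remaining strip. So $g'$ is an odd polynomial of degree at most two, and $g(z)=\gamma z^2$. ∎

## References

1. C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij, S.-Y. Zhou, Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs, arXiv:2401.04667.
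2. D. Belomestny, V. Pilipauskaitė, M. Podolskij, Semiparametric estimation of McKean–Vlasov SDEs, arXiv:2107.00539.
3. M. Bongini, M. Fornasier, M. Hansen, M. Maggioni, Inferring interaction rules from observations of evolutive systems I: the variational approach, arXiv:1602.00342.
4. P. Cattiaux, A. Guillin, F. Malrieu, Probabilistic approach for granular media equations in the non-uniformly convex case, Probab. Theory Related Fields 140 (2008) 19–40.
5. L. Della Maestra, M. Hoffmann, The LAN property for McKean–Vlasov models in a mean-field regime, arXiv:2205.05932.
6. A. Eremenko, A. Fryntov, Stability in the Marcinkiewicz theorem, arXiv:2106.14078.
7. M. Isenbeck, L. Rüschendorf, Completeness in location families, Probab. Math. Statist. 13 (1992) 321–343.
8. Q. Lang, F. Lu, Identifiability of interaction kernels in mean-field equations of interacting particles, arXiv:2106.05565.
9. Z. Li, F. Lu, On the coercivity condition in the learning of interacting particle systems, arXiv:2011.10480.
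10. Z. Li, F. Lu, M. Maggioni, S. Tang, C. Zhang, On the identifiability of interaction functions in systems of interacting particles, arXiv:1912.11965.
11. F. Lu, M. Maggioni, S. Tang, Learning interaction kernels in heterogeneous systems of agents from multiple trajectories, arXiv:1910.04832.
12. F. Lu, M. Maggioni, S. Tang, M. Zhong, Nonparametric inference of interaction laws in systems of agents from trajectory data, arXiv:1812.06003.
13. F. Malrieu, Convergence to equilibrium for granular media equations and their Euler schemes, Ann. Appl. Probab. 13 (2003) 540–560.
14. J. Marcinkiewicz, Sur une propriété de la loi de Gauss, Math. Z. 44 (1939) 612–618.
15. L. Mattner, Some incomplete but boundedly complete location families, Ann. Statist. 21 (1993) 2158–2162.
16. I. V. Ostrovskii, On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws, Soviet Math. Dokl. 3 (1962) 433–437.
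17. R. Yao, X. Chen, Y. Yang, Mean-field nonparametric estimation of interacting particle systems, arXiv:2205.07937.
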